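# ONLINE REINFORCEMENT LEARNING FROM LINEAR OPTIMAL VALUES WHEN A DEFAULT POLICY MAKES FEW MISTAKES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider episodic reinforcement learning with a known default policy that is optimal except at $m$ unknown states per layer. The state space may be infinite, and the action may matter at every state. If the optimal state-value function $V^\star$ is linear in known $d$-dimensional features, a polynomial-time online algorithm has high-probability regret

$$\widetilde O\big(dH^{7/2}\sqrt{mAT}\big)$$

for $A$ actions, horizon $H$, $T$ episodes, and arbitrary stochastic transitions. The dependence on $m,A,T$ is optimal up to logarithms.

If $Q^\star$ is linear instead and the initial state is fixed, the answer depends on the number $K$ of successors per transition. The same bound holds for $K=1$. For $K=2$, every online algorithm has linear regret for $\exp(\exp(c\sqrt{\log n}))$ episodes on some instance whose parameters are all at most $n$. With resets, $(n/\epsilon)^{O(K)}$ samples and operations suffice for accuracy $\epsilon$, and $n^{\widetilde\Omega(K^{1/3})}$ samples are necessary for constant accuracy. The lower bounds use local correction of Reed–Muller codes.

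## 1 INTRODUCTION

Efficient algorithms for reinforcement learning with linear features usually assume that a large family of value functions is linear. Anonymous (2027) assumes this for every policy and obtains a polynomial-time online algorithm when each transition has at most $K$ successors. That algorithm follows a default policy and overrides it on a finite table of states.

Their Lemma 5.1 explains why a table suffices. Under exact realizability, all actions have equal value at all but $(2d-1)K$ reachable states of each noninitial layer. The lemma also shows how narrow the model is: it excludes every problem in which many states offer a bad action.

A table only needs to contain the states at which the default is *wrong*. We therefore assume directly that there are few such states, as when a competent policy needs repair. We drop all-policy realizability and ask whether a linear *optimal* value function is enough. Some side information is needed, because a binary tree with one rewarding leaf has at most one mistake per layer and requires exponentially many episodes.

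Three obstacles arise. Correct states no longer have zero action range, so comparing action features does not identify the mistakes. Undetected mistakes bias the table, and covering this bias separately at every entry costs an extra factor $\sqrt m$. Finally, a Bellman equation for $Q^\star$ mixes the mistakes at several successors. We overcome the first two obstacles and prove that the third is fundamental.

**Contributions.** Each result assumes at most $m$ mistakes per layer.

1. **Linear $V^\star$ suffices.** Theorem 3.3 gives polynomial time and regret of order $\sqrt{mAT}$, up to polynomial factors in $d,H$ and logarithms. It needs no resets and no condition on the transitions. It also allows approximation error and mistakes that fill $m$ cells of a known approximate state aggregation.
2. **For linear $Q^\star$, online learning breaks at two successors.** From a fixed initial state, deterministic transitions admit the same guarantee. With two successors, even quasi-polynomially many episodes do not suffice (Theorem 3.5(b)).
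3. **With resets, the exponent is polynomial in $K$.** For linear $Q^\star$ and a fixed initial state, the exponent of the sample complexity lies between $\widetilde\Omega(K^{1/3})$ and $O(K)$ (Theorems 3.4(b) and 3.5(a)).
4. **Ties explain the all-policy result.** If all actions are optimal outside $m$ states per layer, linear $Q^\star$ suffices online for arbitrary transitions (Theorem 3.4(a)).

## 2 RELATED WORK

**Realizability of many value functions.** All-policy realizability is statistically sufficient (Weisz et al., 2023) and admits an oracle-efficient algorithm (Mhammedi, 2025). Ke et al. (2026) and Anonymous (2027) obtain polynomial time for deterministic and sparse transitions, respectively. Fan (2026) does so under Bellman completeness with a bounded representation.

**Realizability of optimal values.** With noisy rewards, linear $Q^\star$ or linear $V^\star$ alone requires exponentially many queries, even for deterministic transitions (Weisz et al., 2022). Unless NP = RP, no polynomial-time algorithm exists even when both are linear and $A=2$ (Kane et al., 2022). Table 1 lists the closest positive results.

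Table 1: Guarantees under exact realizability. The last three rows assume at most $m$ mistakes per layer, and the last two assume a fixed initial state.

| Work | Linear | Transitions | Access | Guarantee |
|---|---|---|---|---|
| Anonymous (2027) | every $Q^\pi$ | $K$-sparse | online | polynomial time, $\sqrt T$ regret |
| Weisz et al. (2021b) | $V^\star$ | general | local simulator | polynomial queries for fixed $A$ |
| Amortila et al. (2022) | $V^\star$ | general | resets, expert queries | polynomial samples |
| This work | $V^\star$ | general | online | polynomial time, $\sqrt T$ regret |
| This work | $Q^\star$ | deterministic | online | polynomial time, $\sqrt T$ regret |
| This work | $Q^\star$ | $K$-sparse | resets | time $(n/\epsilon)^{O(K)}$ |

**Learning from advice.** Golowich & Moitra (2022) and Li & Zhang (2026) start from a reference action-value function. Our advice is only a policy, and we cannot consult an expert about its errors.

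**Tools.** We take from Anonymous (2027) the novelty test with several matrices, the segments between stored states, and the idea of controlling bias through a sum of squares. Slowly growing batches follow Zhang et al. (2020), and optimistic learning over cells follows Dong et al. (2019). Appendix A adapts the sunflower argument of Erdős & Rado (1960). Appendix B combines hidden rewards and a vanishing terminal signal (Weisz et al., 2021a) with self-correction of polynomials along lines (Gemmell et al., 1991).

## 3 PROBLEM FORMULATION AND MAIN RESULTS

**States, actions, and observations.** The MDP has standard Borel layers $\mathcal S_1,\dots,\mathcal S_H$ with $H\ge2$, a terminal state $\perp$, and $A$ actions. Each pair $(S_h,A_h)$ produces a fresh outcome $(R_h,S_{h+1})$ with $R_h\in[0,1]$. Initial states may depend arbitrarily on the past unless they are declared fixed. The MDP is *$K$-sparse* if every pair has at most $K$ possible successors.

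An *online* learner only plays episodes. With *resets*, it may also draw extra independent outcomes from the pair it is about to execute. With a *generative model*, it may query any pair.

**Values and regret.** Define

$$\mathrm{Reg}_T=\sum_{t=1}^T\sum_{h=1}^H\big(V^\star(S_h^t)-Q^\star(S_h^t,A_h^t)\big).$$

Its expectation is the expected shortfall of the returns from $\sum_tV^\star(S_1^t)$. For a deterministic default policy $\pi^0$, put $\alpha(s)=V^\star(s)-Q^\star(s,\pi^0(s))\ge0$.

**Assumption 3.1** (Few mistakes). *The learner knows $\pi^0$, $m\ge1$, $\kappa\ge0$, and a partition of each layer into measurable cells. On each cell, $\pi^0$ is constant and every $Q^\star(\cdot,a)$ varies by at most $\kappa$. In each layer, at most $m$ cells contain a state with $\alpha(s)>\kappa$. These mistake cells are unknown.*

The *exact case* has singleton cells and $\kappa=0$. The assumption then says only that $\pi^0$ is suboptimal at no more than $m$ states per layer.

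**Assumption 3.2** (Linear optimal values). *There are known features in the unit ball of $\mathbb R^d$, a known $B\ge1$, and unknown vectors with $\|\theta_h\|_2\le B$, such that one of the following holds at every layer $h$:*

$$\text{(V)}\quad |V^\star(s)-\psi(s)^\top\theta_h|\le\kappa,\qquad\qquad\text{(Q)}\quad |Q^\star(s,a)-\phi(s,a)^\top\theta_h|\le\kappa .$$

We set $\psi(\perp)=0$ and $\theta_{H+1}=0$.

**Computation model.** We count real-arithmetic operations, evaluations of the features and of $\pi^0$, and tests of whether two states share a cell. The notation $\widetilde O$ hides logarithms of all parameters, including $B$ and $1/\delta$.

**Theorem 3.3** (Efficient regret). *Let Assumption 3.1 hold. Suppose either that (V) holds, or that (Q) holds with deterministic transitions and a fixed initial state. Algorithm 1 is online, uses $\mathrm{poly}(d,H,m,A,T)$ operations, and with probability at least $1-\delta$ satisfies*

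$$\mathrm{Reg}_T\le\widetilde O\big(dH^{7/2}\sqrt{mAT}+dH^2\kappa T\big).\tag{1}$$

**Theorem 3.4** (Linear $Q^\star$ with stochastic transitions). *Assume the exact case and (Q).*

*(a) Suppose that all actions are optimal outside $m$ states per layer. Then a polynomial-time online algorithm has regret $\widetilde O(H^3\sqrt{dmAT})$ with probability at least $1-\delta$.*

*(b) Suppose that the MDP is $K$-sparse with known $K$ and a fixed initial state. Put $n=\max\{d,m,A,H,B,K\}$. For $\epsilon\in(0,1)$, an algorithm with resets outputs a policy of expected suboptimality at most $\epsilon$, using $(n/\epsilon)^{O(K)}$ samples and operations.*

**Theorem 3.5** (Lower bounds). *The following hold for instances in the exact case with (Q), a fixed initial state, and $d,m,A,H,B,K\le n$.*

*(a) Let $r\ge2$, $L=\binom{2r}{r}$, $K=16rL^3$, and $n=p^{3r+3}$ for a prime $p\ge K$. Every algorithm making at most $n^{L/(3r+3)}/20$ generative-model queries has expected suboptimality at least $1/4$ on some $K$-sparse instance. Here $L/(3r+3)=\Omega(K^{1/3}/\log^{4/3}K)$.*

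*(b) There is $c>0$ such that, for infinitely many $n$ and all $T\le\exp(\exp(c\sqrt{\log n}))$, every online algorithm has $\mathbb E\,\mathrm{Reg}_T\ge T/4$ on some $2$-sparse instance.*

**Reading the bounds.** In (1), the number of mistakes replaces the number of states. The factor $\sqrt{mAT}$ is necessary for $A\ge2$ and $T\ge mA$. To see this, present each of $m$ initial states $\lfloor T/m\rfloor$ times, with independent copies of the hard bandit of Auer et al. (2002). The function $V^\star$ is then constant on the layer, so $d=1$.

In the instances of Theorem 3.5, $V^\star(s)=\phi(s,\pi^0(s))^\top\theta_h$ at every state except the mistakes. Condition (V) therefore cannot be waived at those few states.

## 4 ALGORITHM

Algorithm 1 keeps a growing set of *stored* cells. A visit to any other cell is *skipped*, which means that the learner plays $\pi^0$. Skipped visits supply vectors that determine which cells to store.

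### 4.1 DISCOVERY PROCEDURE

**Banks.** A *bank* with norm bound $\overline B$ holds $m+1$ matrices, each initially $(\overline B^2T)^{-1}I$. It *accepts* a vector $v$ if $v^\top W^{-1}v\le1$ for all its matrices $W$. Otherwise it *rejects* $v$ and adds $vv^\top$ to the first matrix that fails.

**Probes.** Put $\vartheta=(1,\theta_1,\dots,\theta_H)\in\mathbb R^{dH+1}$. The *probe* $\xi_h$ of a skipped visit at layer $h$ is the observed coefficient vector of the linear form

$$\langle\xi_h,\vartheta\rangle=\begin{cases}\psi(S_h)^\top\theta_h-R_h-\psi(S_{h+1})^\top\theta_{h+1},&\text{under (V)},\\ \phi(S_{h-1},A_{h-1})^\top\theta_{h-1}-R_{h-1}-\phi(S_h,\pi^0(S_h))^\top\theta_h,&\text{under (Q)}.\end{cases}\tag{2}$$

It has norm at most 2 and is supported on $2d+1$ coordinates that depend only on $h$. For each layer $h$ and integer $0\le j\le\log_2T$, we keep a bank $(h,j)$ on those coordinates.

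### 4.2 LEARNING ON STORED CELLS

**Segments and batches.** Each stored cell $c$ has scores $Q(c,a)$, initially $H$. Put $V(c)=\max_aQ(c,a)$ and $V(\perp)=0$.

A *segment* starts at a stored visit at layer $h$. It ends at the layer $\tau$ of the next stored visit, or at $\tau=H+1$. Its *label* is $\sum_{j=h}^{\tau-1}R_j$ plus the current value $V$ of its endpoint's cell. Its *vector* is $\zeta=\sum_{h<j<\tau}\xi_j$.

The segments of each pair $(c,a)$ form consecutive batches. The first batch has size $H$, and a batch of size $k$ is followed by one of size $\lfloor(1+1/H)k\rfloor$.

**Parameters.** Put $\ell=\log(8H^2T^2/\delta)$ and $\overline B=\sqrt{1+HB^2}$, and define

$$\begin{aligned}m_0&=(2d+1)\log_2(1+4\overline B^2T^2),& D&=(m+1)m_0(1+\log_2T),\\ \mathcal A&=72m_0mH^3\ell(1+\log T)+162m_0HT\kappa^2,& N&=AHD(1+3H\log T),\\ \beta^2&=1+3H\mathcal A+6H^3\ell N+12HT\kappa^2,&\sigma_k&=H\sqrt{2H\ell/k}.\end{aligned}$$

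**Algorithm 1** Repairing the default policy

1. Set $\Lambda=\overline B^{-2}I$. Under (Q), store the initial cell.
2. In each episode, play an action of largest score at stored cells and $\pi^0$ elsewhere. After the episode, perform steps 3–5.
3. Append each segment to the current batch of its pair.
4. For each newly completed batch, let $k$ be its size, $\overline Y$ its mean label, and $\overline\zeta$ its mean vector. Set
$$\Lambda\leftarrow\Lambda+k\,\overline\zeta\,\overline\zeta^\top,\qquad\gamma=\beta\|\overline\zeta\|_{\Lambda^{-1}}+2\sigma_k+3\kappa,\qquad Q(c,a)\leftarrow\min\{Q(c,a),\overline Y+\gamma\}.$$
5. If a cell at layer $h$ has just received its $2^j$th skipped visit, submit the mean of its $2^j$ probes to bank $(h,j)$. Store the cell if the bank rejects.

## 5 ANALYSIS

We first bound the stored set and the skipped advantages. We then show that the bonuses are valid and that their sum controls regret.

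**Concentration.** The variables $\varepsilon_h=R_h+V^\star(S_{h+1})-Q^\star(S_h,A_h)$ are martingale differences bounded by $H$. By (2),

$$|\langle\xi_h,\vartheta\rangle-\alpha(S_h)+\varepsilon_{h'}|\le2\kappa,\tag{3}$$

where $h'=h$ under (V) and $h'=h-1$ under (Q). Call $\varepsilon_{h'}$ the probe's noise.

Consider three kinds of rules for selecting steps:

- the probe noises of one cell;
- all steps in the segments of one batch;
- the probe noises in the segments of one batch.

Number cells and batches in order of appearance, which gives at most $3HT$ rules. Each rule is decided before the outcome of the step. Under (Q), this uses deterministic transitions.

Apply Azuma's inequality and a union bound. With probability at least $1-\delta$, for every rule and every $k$, the first $k$ selected noises sum to at most $H\sqrt{2k\ell}$ in absolute value. We work on this event. In a batch of $k$ segments, either noise total divided by $k$ is then at most $\sigma_k$ in absolute value.

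### 5.1 THE STORED SET AND THE SKIPPED ADVANTAGES

The first lemma restates the matrix argument of Anonymous (2027) in the form we need.

**Lemma 5.1** (Banks). *Suppose a bank in dimension $d'$ receives vectors of norm at most 2 and rejects at most $T$ of them. Put $m_0=d'\log_2(1+4\overline B^2T^2)$. Then it rejects at most $(m+1)m_0$ vectors. If $\|u\|_2\le\overline B$ and at most $m$ rejected vectors satisfy $|\langle v,u\rangle|>\epsilon$, then every accepted vector satisfies*

$$|\langle v,u\rangle|\le\sqrt{m_0}\,\epsilon+T^{-1/2}.$$

*Proof.* Each update more than doubles a determinant, whose total growth factor is at most $(1+4\overline B^2T^2)^{d'}$. Hence each matrix receives at most $m_0$ updates.

One of the $m+1$ matrices receives only vectors with $|\langle v,u\rangle|\le\epsilon$. At all times it satisfies $\|u\|_W^2\le1/T+m_0\epsilon^2$. An accepted vector has $\|v\|_{W^{-1}}\le1$, so Cauchy–Schwarz finishes the proof. □

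**Lemma 5.2** (Discovery). *At most $D$ cells are stored per layer, at most $N$ batches are completed, and*

$$\sum_{\text{skipped visits}}\alpha(S_h^t)^2\le\mathcal A.$$

*Proof.* Lemma 5.1, summed over the banks of a layer, gives the first claim. Batch sizes grow by a factor of at least $1+1/(2H)$. Each pair therefore completes at most $1+3H\log T$ batches, which gives the second claim.

Fix $k=2^j$ and put $\epsilon_k=H\sqrt{2\ell/k}+3\kappa$. By (3), the mean probe $\overline\xi$ of a cell that is not a mistake cell satisfies $|\langle\overline\xi,\vartheta\rangle|\le\epsilon_k$. Each cell is submitted to bank $(h,j)$ at most once, so Lemma 5.1 applies with $\epsilon=\epsilon_k$.

The function $\alpha$ varies by at most $2\kappa$ on a cell. By (3) again, every state $s$ of an accepted cell has

$$\alpha(s)\le\sqrt{m_0}\,\epsilon_k+T^{-1/2}+H\sqrt{2\ell/k}+4\kappa\le3\sqrt{m_0}\,\epsilon_k .$$

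If a cell has an $i$th skipped visit with $i\ge2$, it was accepted for some $k\ge i/2$. At that visit,

$$\alpha^2\le72m_0H^2\ell/i+162m_0\kappa^2 .$$

This also holds for $i=1$, because $\alpha\le H$. Sum it over the visits to the at most $mH$ mistake cells, and use $\alpha\le\kappa$ at all other visits. □

### 5.2 VALIDITY OF THE BONUSES

Define the *defect* of a segment by

$$\Delta=Q^\star(S_h,A_h)-\sum_{j=h}^{\tau-1}R_j-V^\star(S_\tau)=\sum_{h<j<\tau}\alpha(S_j)-\sum_{j=h}^{\tau-1}\varepsilon_j.$$

A completed batch $b$ has size $k_b$, bonus $\gamma_b$, and mean defect $\overline\Delta_b$. Let $\overline\alpha_b$ be the mean of $\sum_{h<j<\tau}\alpha(S_j)$ over its segments. Then

$$|\overline\Delta_b|\le\overline\alpha_b+\sigma_{k_b}.\tag{4}$$

**Lemma 5.3** (Bonuses). *Every completed batch has $\gamma_b\ge|\overline\Delta_b|+\kappa$, and $\sum_bk_b\gamma_b$ is at most the right side of (1).*

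*Proof.* The feature terms of consecutive probes telescope. Only two approximation errors remain in $\langle\zeta,\vartheta\rangle$, so

$$|\langle\overline\zeta_b,\vartheta\rangle-\overline\alpha_b|\le\sigma_{k_b}+2\kappa.\tag{5}$$

Cauchy–Schwarz and Lemma 5.2 give $\sum_bk_b\overline\alpha_b^2\le H\mathcal A$. Also $\sum_bk_b\le HT$. Hence, at all times,

$$\|\vartheta\|_\Lambda^2\le1+3\sum_bk_b(\overline\alpha_b^2+\sigma_{k_b}^2+4\kappa^2)\le\beta^2 .$$

Thus $|\langle\overline\zeta_b,\vartheta\rangle|\le\beta\|\overline\zeta_b\|_{\Lambda_b^{-1}}$, where $\Lambda_b$ is the matrix just after batch $b$ is added. Together with (4) and (5), this proves the first claim.

For $W\succ0$, the determinant lemma gives

$$x^\top(W+xx^\top)^{-1}x\le\log\frac{\det(W+xx^\top)}{\det W}.$$

Since $\|\overline\zeta_b\|_2\le2H$, summation yields $\sum_bk_b\|\overline\zeta_b\|^2_{\Lambda_b^{-1}}=\widetilde O(dH)$. Cauchy–Schwarz now gives

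$$\sum_bk_b\|\overline\zeta_b\|_{\Lambda_b^{-1}}=\widetilde O(H\sqrt{dT}),\qquad\sum_bk_b\sigma_{k_b}\le H^2\sqrt{2\ell NT}=\widetilde O(H^3\sqrt{ADT}).\tag{6}$$

Substituting $D=\widetilde O(dm)$ and $\beta=\widetilde O(H^{5/2}\sqrt{dmA}+H\kappa\sqrt{dT})$ proves the second claim. □

### 5.3 REGRET AT STORED CELLS

**Lemma 5.4** (Scores). *Suppose at most $D$ cells are stored per layer and every completed batch has $\gamma_b\ge|\overline\Delta_b|+\kappa$. Then*

$$\mathrm{Reg}_T\le\sum_{\text{skipped visits}}\alpha(S_h^t)+3AH^3D+12\sum_bk_b\gamma_b .$$

*Proof.* We first show by induction over updates that $Q(c,a)\ge\sup_{s\in c}Q^\star(s,a)$. If this holds so far, each label is at least $Q^\star(S_h,A_h)-\Delta$. Hence

$$\overline Y\ge\sup_{s\in c}Q^\star(s,a)-\kappa-\overline\Delta_b,$$

and adding $\gamma_b$ preserves the inequality.

Consider a stored visit $i$ at layer $h(i)$, with state $s\in c$ and action $a$. Put

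$$e_i=V(c)-V^\star(s)\ge0,\qquad g_i=V^\star(s)-Q^\star(s,a).$$

Let $i^+$ be the endpoint of its segment, with $e_{i^+}=0$ at termination. The label of the segment equals $Q^\star(s,a)-\Delta+e_{i^+}$.

Each pair has at most $H$ visits in its first batch, and these satisfy $e_i+g_i\le H$. For a later visit, let $b$ be the pair's last completed batch. Then

$$e_i+g_i=Q(c,a)-Q^\star(s,a)\le\frac1{k_b}\sum_{i'\in b}e_{i'^+}+2\gamma_b .$$

At most $(1+1/H)k_b$ visits use batch $b$. Multiply by $\omega_{h(i)}$, where $\omega_h=(1+1/H)^h$ lies in $[1,3)$ for $h\le H$, and sum:

$$\sum_i\omega_{h(i)}(e_i+g_i)\le3AH^3D+\sum_i\omega_{h(i)+1}e_{i^+}+12\sum_bk_b\gamma_b .$$

Each stored visit ends at most one segment, and $h(i^+)\ge h(i)+1$. The middle sum is therefore at most $\sum_i\omega_{h(i)}e_i$. Cancelling it bounds $\sum_ig_i$. The skipped visits account for the rest of the regret. □

### 5.4 PROOF OF THE MAIN THEOREM

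By Lemma 5.2, the skipped advantages sum to at most $\sqrt{HT\mathcal A}$, which is within (1). Lemma 5.3 supplies the hypothesis of Lemma 5.4 and bounds its last term.

If $AD\le T$, then $AH^3D\le H^3\sqrt{ADT}$. Otherwise $\mathrm{Reg}_T\le H^2T\le H^2\sqrt{ADT}$. Both cases give (1).

Each episode needs $O(H)$ cell lookups, at most $H$ bank tests, and at most $H$ updates of $\Lambda$. The operation count is therefore polynomial. □

## 6 DISCUSSION

**Conclusion.** When a default policy has few mistakes, linear $V^\star$ gives efficient online learning for arbitrary transitions. Linear $Q^\star$ does not. A Bellman equation for $V^\star$ measures the advantage at one state, whereas one for $Q^\star$ measures an average over successors. The number of successors then enters the exponent even with resets.

**Remaining gaps.** We do not claim that the powers of $d$ and $H$ in (1) are optimal. The exponent with resets is located only between $\widetilde\Omega(K^{1/3})$ and $O(K)$. The algorithms require a known bound on $m$, and Theorem 3.4 is proved only in the exact case.

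## A PROOF OF THEOREM 3.4

Both parts replace the storing rule of Algorithm 1 and use the bonus $\gamma=2\sigma_k+H\rho$, for a number $\rho$ given below. States may now be stored during an episode. This does not affect Lemma 5.4.

Suppose that the following three conditions hold:

- at most $D$ states are stored per layer;
- every completed batch has $\overline\alpha_b\le H\rho+\sigma_{k_b}$;
- the skipped advantages total at most $HT\rho+H\sqrt{2HT\ell}$.

Then (4), Lemma 5.4, the second bound in (6), and the case split of Section 5.4 give

$$\mathrm{Reg}_T\le\widetilde O\big(H^3\sqrt{ADT}+H^2\rho T\big).\tag{7}$$

### A.1 TIES

Keep one bank per layer, with dimension $d$ and norm bound $B$. On reaching an unstored state $s$, submit the vectors $\phi(s,a)-\phi(s,\pi^0(s))$ in turn. At the first rejection, stop and store $s$.

Each state causes at most one rejection. Its vectors are orthogonal to $\theta_h$ if all its actions are optimal. Lemma 5.1 with $\epsilon=0$ gives $D=\widetilde O(dm)$ and $\alpha\le T^{-1/2}$ at every skipped visit. Taking $\rho=T^{-1/2}$ in (7) proves part (a). □

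**Remark A.1** (The all-policy setting). In the exact setting of Anonymous (2027), part (a) applies to the reachable states of layers $2,\dots,H$ with $m=(2d-1)K$. Let $C$ be the resulting regret bound. An episode's return is $Q^\star(S_1,A_1)$ plus sub-Gaussian noise minus the later action gaps, and these gaps total at most $C$.

For linear contextual bandits with a known total corruption $C$, the polynomial-time algorithm of He et al. (2022) has regret $\widetilde O(d\sqrt T+dC)$ at unit scale. Using it at the first layer recovers the exact-case guarantee of Anonymous (2027), up to polynomial factors in $d,H,B$.

### A.2 SPARSE TRANSITIONS WITH RESETS

**Storing rule.** Store the initial state. For each layer $h<H$, maintain a tree whose vertices are tuples $Y$ of at most $K$ distinct states of layer $h+1$. Each vertex has a set $U_Y$, initially empty. It also has a bank of dimension $2d+1+|Y|$ with $\overline B^2=1+2B^2+KH^2$.

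Before executing a pair $x$ at layer $h$, draw $T$ extra outcomes. Let $\widehat r$ be their mean reward and $\widehat P$ their empirical successor law. Then proceed as follows.

1. Start from the empty tuple. While $\operatorname{supp}\widehat P\setminus Y$ meets $U_Y$, append one element of the intersection to $Y$.
2. Call the remaining set $\operatorname{supp}\widehat P\setminus Y$ the *petal*. Submit to the bank at $Y$ the vector
$$v=\Big(\phi(x),\ -\widehat r,\ -\sum_z\widehat P(z)\phi(z,\pi^0(z)),\ -(\widehat P(z))_{z\in Y}\Big).$$
3. If the bank rejects, store the petal and add it to $U_Y$.

Every element of $Y$ is already stored. Let $m_0$ be the value in Lemma 5.1 for dimension $2d+1+K$. Each $U_Y$ has at most $b=K(m+1)m_0$ elements, and these index the children of $Y$. Vertices of depth $K$ have empty petals. Hence at most $D=2b^K$ states are stored per layer.

**Skipped advantages.** Take $\ell=\log(16KH^2T^2/\delta)$ and $\epsilon_0=H\sqrt{2\ell/T}$. This choice of $\ell$ covers all concentration bounds in this subsection.

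By Hoeffding's inequality, each empirical mean of $R+V^\star(S')$ is within $\epsilon_0$ of $Q^\star(x)$, and $H\|\widehat P-P(\cdot\mid x)\|_1\le K\epsilon_0$. For $u_Y=(\theta_h,1,\theta_{h+1},(\alpha(z))_{z\in Y})$, it follows that

$$\Big|\langle v,u_Y\rangle-\sum_{z\in\text{petal}}\widehat P(z)\alpha(z)\Big|\le\epsilon_0 .$$

The petals rejected at one vertex are pairwise disjoint, so at most $m$ contain a mistake. By Lemma 5.1, acceptance implies

$$\sum_{z\in\text{petal}}\widehat P(z)\alpha(z)\le(\sqrt{m_0}+1)\epsilon_0+T^{-1/2}.$$

After a rejection, all of $\operatorname{supp}\widehat P$ is stored. In either case, the variable $\alpha(S_{h+1})\mathbf 1\{S_{h+1}\text{ is unstored}\}\in[0,H]$ has conditional mean at most

$$\rho=(\sqrt{m_0}+1+K)\epsilon_0+T^{-1/2}.$$

Apply Azuma's inequality to these variables within each batch and over all steps. This gives the remaining conditions for (7).

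**Output.** Let $\pi_t$ be the policy defined by the table at the start of episode $t$. The episode follows $\pi_t$ unless it stores a new state, which happens in at most $HD$ episodes. A uniformly chosen $\pi_t$ therefore has expected suboptimality at most $(\mathbb E\,\mathrm{Reg}_T+H^2D)/T$.

Take $\delta=\epsilon/(2H^2)$ and $T=\lceil(n/\epsilon)^{CK}\rceil$. Then $b$, $\ell$, and $\rho\sqrt T$ are at most $C(n/\epsilon)^{O(1)}$, with an exponent independent of $C$. For a large absolute constant $C$, (7) bounds the suboptimality by $\epsilon$. The sample and operation counts are $(n/\epsilon)^{O(K)}$. □

## B INFORMATION-THEORETIC LOWER BOUNDS

The MDP is a sequence of stages whose values encode a secret polynomial. Going backward through a stage, a hidden reward enlarges these values slightly, and local correction preserves the encoding. The secret is therefore valuable at the start and statistically invisible at the end.

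We first use an acyclic MDP with rewards in $[-1/2,1/2]$. Unspecified rewards are zero.

### B.1 CONSTRUCTION

Fix $r,L,K,p$ as in Theorem 3.5(a). Put

$$\varrho=1-\frac1{2L},\qquad\eta=\frac1{2L^3},\qquad\omega=\frac\eta\varrho,\qquad c_k=1-\omega+\omega\varrho^{L-k},\qquad\Gamma=\Big(1-\frac rK\Big)(1+\omega\varrho^L).$$

Since $\varrho^L\ge1/2$ and $r/K=1/(16L^3)$, we have $\Gamma\ge1+1/(8L^3)$. Let $J=\lceil16L^4\log p\rceil$ and $v_i=\Gamma^{-i}/2$. Then $2v_J\le p^{-L}$.

**The secret.** Let $I_1,\dots,I_L$ be the $r$-element subsets of $[2r]$. The secret is one of the $p^L$ polynomials

$$f(y)=\sum_{l=1}^Lf_l\prod_{\iota\in I_l}y_\iota\qquad\text{on }\mathbb F_p^{2r}.$$

A *claim* is a pair $j=(y,b)\in\mathbb F_p^{2r}\times\mathbb F_p$. It is *true* if $f(y)=b$. A *symbol* is a univariate polynomial $g$ of degree at most $r$ with $g(0)=0$. The actions are the $p^r$ symbols and one default action.

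A *check* $(j,l,g)$ is *true* if

$$f(y+\lambda\mathbf 1_{I_l})=b+g(\lambda)$$

as polynomials in $\lambda$. We use three facts:

- For a false check, the two sides agree at no more than $r$ values of $\lambda$.
- All checks of a false claim are false.
- For a true claim and each $l$, exactly one symbol gives a true check. Its coefficient of $\lambda^r$ is $f_l$.

Each claim also has a *trivial check*, which is true exactly when the claim is.

For a claim $j$ and a word $x=(x_1,\dots,x_k)$ of symbols, write

$$G=\mathbf 1\{j\text{ is true}\},\qquad e_l=G-\mathbf 1\{(j,l,x_l)\text{ is true}\},\qquad E=\sum_{l\le k}e_l,\qquad O=G\,\mathbf 1\{E=0\}.$$

**One stage.** Each stage $i<J$ contains checks, decoys, and nodes. A claim is identified with its node for the empty word. Put $v_i'=(1-r/K)v_{i+1}$.

*Checks.* The default action terminates. Any other action pays $-(r/K)v_{i+1}$ and moves to a claim of stage $i+1$. From $(j,l,g)$, this claim is $(y+\lambda\mathbf 1_{I_l},\,b+g(\lambda))$, with $\lambda$ uniform on $\{0,\dots,K-1\}$. From the trivial check, it is $j$.

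Given $(j,x)$ and weights $\mu_l\ge0$ with $\sum_l\mu_l\le c\le1$, to *cash out for $cG-\sum_l\mu_le_l$* means the following transition. Move to check $(j,l,x_l)$ with probability $\mu_l$, move to the trivial check with probability $c-\sum_l\mu_l$, and terminate otherwise.

*Decoys $(j,x)$ with $1\le k\le L$.* The default cashes out for $G-e_k/L$. Every other action cashes out for $G-\sum_{l<k}e_l/L$.

*Nodes $(j,x)$ with $0\le k\le L$.* The default cashes out for $c_kG-k\omega E$. This is valid because $k^2\omega\le1/L\le c_k\le1$. For $k=L$, all actions act as the default. For $k<L$, a symbol $g$ forms the word $x'=xg$ and moves:

- to node $(j,x')$ with probability $\varrho$;
- to the decoy of each nonempty prefix of $x'$ with probability $1/(2L^2)$;
- to the trivial check with the remaining probability $(L-k-1)/(2L^2)$.

Let $E',O'$ refer to $x'$. If $k+1=L$, the symbol action also pays the *hidden reward* $\eta v_i'O'$.

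**Boundary.** At a claim of stage $J$, every action pays $1/2$ with probability $2v_JG$ and terminates. The initial state is the stage-0 claim $(0,0)$, which is true for every $f$. Only the hidden and final rewards depend on $f$.

### B.2 OPTIMAL VALUES

**Lemma B.1.** *Every claim of stage $i$ has optimal value $v_iG$. Every optimal action value is an affine function of the truth indicators of claims and checks, with coefficients independent of $f$. The default is suboptimal only at true checks, at nodes with $O=1$, and at decoys with $e_1=\dots=e_{k-1}=0$ and $e_k=1$.*

*Proof.* The assertions hold at stage $J$. Assume them at stage $i+1$.

At a check, a nondefault action has value $v_{i+1}(q-r/K)$, where $q$ is the probability of reaching a true claim. This is affine in the claim indicators. It equals $v_i'$ for a true check and is at most zero for a false check. From now on, measure values in units of $v_i'$. Each check then has its truth indicator as its value, so every cash-out has its stated value.

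Comparing the two cash-outs at a decoy gives the value

$$G-\frac{e_k}L+\frac1L\mathbf 1\{e_1=\dots=e_{k-1}=0,\ e_k=1\}.$$

A word with $E'\ge1$ has exactly one first error, and $\mathbf 1\{E'\ge1\}=G-O'$. The decoys and the trivial check therefore contribute

$$(1-\varrho)G-\eta E'+\eta(G-O')\tag{8}$$

to the value of a symbol action.

We now prove by downward induction on $k$ that a node has value

$$c_kG-k\omega E+\omega O\,\mathbf 1\{k<L\}.\tag{9}$$

This is immediate for $k=L$. For $k<L$, the child node and the hidden reward together contribute

$$\varrho\big(c_{k+1}G-(k+1)\omega E'\big)+\eta O',$$

because $\varrho\omega=\eta$. The term $\eta O'$ cancels the nonlinear term in (8). Since $1-\varrho+\eta+\varrho c_{k+1}=c_k+\omega$, the symbol action has value

$$(c_k+\omega)G-\varrho(k+2)\omega E'.\tag{10}$$

This is linear in the indicators. There are three cases.

- If $G=0$, every action has value zero.
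- If $O=1$, the correct symbol is optimal and has value $c_k+\omega$.
- If $G=1$ and $E\ge1$, use $E'\ge E$ and $\varrho(k+2)\ge k+1$. They bound (10) by $c_k-k\omega E$, so the default is optimal.

This proves (9). At $k=0$, it gives the claim value $(1+\omega\varrho^L)v_i'G=v_iG$. □

**Layering and size.** Order each stage as nodes by length, then decoys, then checks. This assigns levels that increase along transitions, and the largest level is $H=J(L+3)+1$. Copy each state into every layer up to its level. Send terminated episodes to an absorbing chain, and add $1/2$ to every reward. Rewards now lie in $[0,1]$, and values at layer $h$ increase by $(H-h+1)/2$.

Let $\theta$ be $2H$ times the vector consisting of $1$ and the truth indicators of all claims and nontrivial checks. Let $\phi$ be the coefficient vector of the shifted action value, divided by $2H$. Then $\|\phi\|_2\le1$, and (Q) holds exactly with $B=2H\sqrt d$.

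The MDP is $K$-sparse. There are $p^{2r}$ true claims, and $p\ge32L^3$. Lemma B.1 therefore gives

$$H\le p^2,\qquad d=1+p^{2r+1}+Lp^{3r+1},\qquad m\le Jp^{2r}(2L+1+Lp^r).$$

All of $d,m,A,H,B,K$ are at most $n=p^{3r+3}$.

### B.3 PROOF OF THEOREM 3.5(a)

Draw $f$ uniformly. Couple the algorithm to a run in the model with no hidden or final rewards. The queries of that run are independent of $f$.

A pair pays a hidden reward for at most one $f$, because its word determines $f_1,\dots,f_L$. A final reward is paid with probability at most $p^{-L}$. Hence the first $M$ queries reveal a hidden or final reward with probability at most $Mp^{-L}$.

Evaluate the output policy on one more episode, counted as $H$ queries. Before the shift, its return is at most zero if no such reward occurs. In every case, the return is at most

$$\eta\sum_{i\ge1}v_i+\frac12\le\frac52 .$$

The total number of queries is at most $p^L/20+H\le p^L/10$. The expected return is therefore at most $1/4$, while the optimum is $v_0=1/2$. Some $f$ attains this gap. Finally, $p^L=n^{L/(3r+3)}$, and $L\ge2^r$ gives the stated estimate of the exponent. □

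### B.4 PROOF OF THEOREM 3.5(b)

Choose a prime $p\in[K,2K]$, so that $\log n=O(r^2)$. We replace every transition of the layered MDP by 2-sparse transitions.

For a pair $x$, consider the probability vectors on its successors that give $V^\star$ the same mean as $P(\cdot\mid x)$. They form a polytope defined by nonnegativity and two linear equations. Its vertices have at most two nonzero entries. Write $P(\cdot\mid x)$ as a mixture of these vertices.

After $x$ is chosen, let the environment generate $\lceil3L\log_2p\rceil$ fair bits, one per step. The state records $x$ and the bits, and actions have no effect during these steps. A completed string pays the original reward of $x$ and moves according to one vertex of the mixture. These vertices are drawn independently for all pairs and strings, once, as part of the instance.

Every added state has optimal value $Q^\star(x)$, so we give all its actions the feature $\phi(x)$. Condition (Q) is preserved, and no mistake is added. The new MDP is 2-sparse and has horizon at most $p^3\le n$.

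Let $T\le p^L/(20H)$, where $H$ is the original horizon. Until some completed string of some pair is visited twice, successors have their original laws. A repeat has probability at most $HT^2p^{-3L}\le p^{-L}$. By the argument of Appendix B.3, each episode has expected unshifted return at most

$$\tfrac52(HT+1)p^{-L}\le\tfrac14 .$$

Some realization of the instance therefore has $\mathbb E\,\mathrm{Reg}_T\ge T/4$. Since $p^L/(20H)\ge2^{2^r}$ and $r=\Omega(\sqrt{\log n})$, the theorem follows. □
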